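# A Short Proof of (1, O(log n))-Competitive Online Routing Via Independent Request Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online routing of unit-demand requests in a network with $m$ edges and arbitrary integer capacities. Buchbinder and Naor showed that a deterministic online algorithm can route, on single paths, at least as many requests as the optimal splittable solution, while exceeding the capacities by only a logarithmic factor. We give a short, self-contained proof of this theorem by means of a simpler algorithm.

Each request is assigned to one class, determined by its widest allowed path. Each class independently applies a single shortest-path rule to the original network. The load is at most $15\lceil\log_2(2m)\rceil$, which is $O(\log n)$ in a simple graph on $n$ vertices. The graph decomposition, truncated capacities, cascade of rejected requests and greedy step of the original construction are all unnecessary.

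## 1 Introduction

In an online packing problem, clients arrive one at a time, and each lists the sets of resources that could serve it. An algorithm must immediately grant one of these sets or turn the client away. A basic question is how much extra capacity it needs in order to serve as many clients as an offline solution. The main theorem of Buchbinder and Naor [5] says that a logarithmic factor suffices, however uneven the capacities are. This note gives a simpler proof of that theorem. We use the language of routing, but treat a path only as a set of edges, so the proof covers arbitrary service sets as well.

### 1.1 Routing

Let $G=(V,E)$ be a directed or undirected graph with $n$ vertices, $m$ edges and positive integer capacities $u(e)$. Requests $r_1,r_2,\ldots$ arrive online. Request $r_i$ has unit demand and a family $\mathbb P(r_i)$ of allowed paths. The family is given explicitly, or by an oracle that returns a shortest member for given edge weights. We assume that families and paths are nonempty, since the remaining requests are either impossible or free to serve.

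A *feasible splittable routing* gives each request a total bandwidth of at most one, divided among its allowed paths, and sends at most $u(e)$ through each edge $e$. Let $\mathrm{OPT}$ be the largest total bandwidth of such a routing.

The online algorithm irrevocably rejects each request or routes it in full on one allowed path. The *load* of an edge $e$ is the number of chosen paths containing it, divided by $u(e)$. The algorithm is *$(c_1,c_2)$-competitive* if, on every request sequence, it accepts at least $\mathrm{OPT}/c_1$ requests and every load is at most $c_2$.

**Previous Work:** Exponential edge prices were used by Awerbuch, Azar and Plotkin [2] for maximizing throughput, and by Aspnes et al. [1] for minimizing load. Buchbinder and Naor [5] recast both algorithms in primal-dual form and obtained the $(1,O(\log n))$-competitive algorithm **Route**. Its analysis is omitted from [5] and appears in the routing chapter of their monograph [6]. That is the simplest earlier proof known to us. Later work treats more general requests, but with throughput ratio $2$ [8] or $1+\delta$ [7] instead of $1$.

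Throughout, writing $O(\log n)$ for $O(\log m)$ presumes that $m$ is polynomial in $n$, as in a simple graph. With arbitrarily many parallel edges the model includes restricted-assignment load balancing, where $\Omega(\log m)$ is unavoidable [3].

### 1.2 Results

We prove that there is a deterministic $(1,15\lceil\log_2(2m)\rceil)$-competitive algorithm in the model above (Theorem 2.3). This is the full guarantee of [5, Theorem 2.5]: there is no additive loss, no restriction on the range of the capacities, and the comparison is with the splittable optimum. We attain it with a new algorithm, and do not reanalyze **Route** itself. The simplification rests on two observations.

- **A request needs to be tried in only one class.** The class depends on the request alone, so the classes partition the input. Their throughput guarantees can then simply be added.
- **One rejection shows that the initial primal cost has been repaid.** A rejected request has a path that is both wide and expensive. The accepted requests that raised the prices this far have left enough slack to cover the initial cost. If nothing is rejected, there is nothing to prove.

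Several ingredients are borrowed. The linear programs, and the use of one primal solution for each capacity scale, come from [5]. So does the half-rate price update: in [5, Lemma 2.3] its slack is used to analyze the algorithm of [1] when all requests can be routed. Grouping requests by bottleneck capacity, and charging them to their bottleneck edges, is familiar from offline unsplittable flow; see Bonsma, Schulz and Wiese [4]. Our contribution is to combine these ingredients through the two observations above.

## 2 A Simple Generic Routing Algorithm

For edge prices $x$, write $x(P)=\sum_{e\in P}x(e)$ for the length of a path $P$. Figure 1 shows the splittable routing problem for a set of requests, as the dual of a covering program.

| Primal | Dual |
|---|---|
| Minimize $\sum_e u(e)x(e)+\sum_i Z(r_i)$ | Maximize $\sum_i\sum_{P\in\mathbb P(r_i)}f(r_i,P)$ |
| $\forall i,\ P\in\mathbb P(r_i)$: $\ x(P)+Z(r_i)\ge1$ | $\forall i$: $\ \sum_{P\in\mathbb P(r_i)} f(r_i,P)\le1$ |
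| | $\forall e$: $\ \sum_i\sum_{P\in\mathbb P(r_i):\,e\in P}f(r_i,P)\le u(e)$ |

*Figure 1. The two linear programs. All variables are nonnegative.*

We need only weak duality. For feasible $f$ and $(x,Z)$,

$$\sum_{i,P}f(r_i,P)\ \le\ \sum_{i,P}f(r_i,P)\bigl(x(P)+Z(r_i)\bigr)\ \le\ \sum_e u(e)x(e)+\sum_i Z(r_i).$$

### 2.1 The Previous Algorithm

This subsection is only for comparison. The difficulty in the theorem lies in the initial prices. If they start at $c/u(e)$, the usual analysis loses an additive $mc$ in throughput and gives load of order $\log(u(e)/c)$. Thus throughput calls for a small $c$, while large capacities call for a large one.

**Route** handles this by building a sequence of graphs $G_j$. In $G_j$, edges of capacity below $m^j$ are deleted and capacities above $m^{j+2}$ are truncated. A request is passed down the sequence until some graph accepts it. Each graph has two acceptance rules: a price rule, and a greedy rule with its own budget that makes up for the initial primal cost.

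The analysis must account for both rules in each $G_j$. It must then relate the optimum in $G$ to the optima in the altered graphs, each of which sees an input that depends on the decisions made above it. The algorithm below has one acceptance rule and leaves the network unaltered, and this second stage of the analysis reduces to a sum.

### 2.2 The New Algorithm

Let $L=\lceil\log_2(2m)\rceil$ and $B=2^L\ge2m$. The *level* of an edge $e$ is the integer $\ell(e)$ with

$$B^{\ell(e)}\le u(e)<B^{\ell(e)+1}.$$

The *class* of a request $r_i$ is $\max_{P\in\mathbb P(r_i)}\min_{e\in P}\ell(e)$. So for a request of class $j$:

- **(W)** Some allowed path has all its capacities at least $B^j$.
- **(N)** Every allowed path contains an edge of level at most $j$.

> **Price:** Every class $j$ has its own prices, starting at $x_j(e)=B^{j-1}/u(e)$.
>
> To handle a request $r_i$ of class $j$:
>
> 1. Find a shortest path $P_i\in\mathbb P(r_i)$ under $x_j$, and let $\alpha_i=x_j(P_i)$.
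> 2. If $\alpha_i\ge1$, reject $r_i$.
> 3. Otherwise, route $r_i$ on $P_i$, and multiply $x_j(e)$ by $1+\frac1{2u(e)}$ for every $e\in P_i$.

**Lemma 2.1.** *Let $\mathrm{OPT}_j$ be the splittable optimum for the requests of class $j$ alone. Then* **Price** *accepts at least $\mathrm{OPT}_j$ requests of class $j$.*

*Proof.* This is clear if no request of class $j$ is rejected, so suppose that one is. Let $A$ be the set of accepted requests of class $j$. Let $W_0$ and $W$ be the initial and final values of $\sum_e u(e)x_j(e)$. Then $W_0=mB^{j-1}\le B^j/2$, and accepting $r_i$ increases the sum by exactly $\alpha_i/2$.

Let $Q$ be the path given by (W) for a rejected request. Its length was at least $1$ at the time of rejection, and prices never decrease. The final prices therefore satisfy

$$W\ \ge\ \sum_{e\in Q}u(e)x_j(e)\ \ge\ B^j\ \ge\ 2W_0.$$

Hence

$$\sum_{r_i\in A}\alpha_i=2(W-W_0)\ \ge\ W.$$

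Set $Z(r_i)=1-\alpha_i$ for $r_i\in A$, and $Z(r_i)=0$ for the rejected requests of the class. Every allowed path of $r_i$ has final length at least $\alpha_i$. So $Z$ and the final prices form a feasible primal solution for the class. By weak duality,

$$\mathrm{OPT}_j\ \le\ W+\sum_{r_i\in A}(1-\alpha_i)\ \le\ |A|.\qquad\square$$

**Lemma 2.2.** *The load of every edge, over all classes together, is at most $15L$.*

*Proof.* The price $x_j(e)$ starts above $B^{-(\ell(e)+2-j)}$. Since $(1+\frac1{2u(e)})^{2u(e)}\ge2$, every $2Lu(e)$ uses of $e$ by class $j$ multiply this price by at least $B$. Once it reaches $1$, the class never uses $e$ again. Thus, for every $e$ and $j$,

$$\text{class } j \text{ uses } e \text{ at most } 2Lu(e)\cdot\max\{0,\ \ell(e)+2-j\} \text{ times.}\tag{1}$$

Fix $e$. By (1), the classes $j\ge\ell(e)-1$ together use $e$ at most $2Lu(e)(3+2+1)=12Lu(e)$ times.

Now consider an accepted request of a class $j\le\ell(e)-2$. By (N), its chosen path contains an edge $g$ with $\ell(g)\le j$. Charge the request to $g$, and note that $u(g)<B^{\ell(e)-1}\le u(e)/B$. An edge $g$ is charged only by requests that use it and have class at least $\ell(g)$. By (1), there are at most $2Lu(g)(2+1)=6Lu(g)$ of these. So the classes $j\le\ell(e)-2$ accept at most

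$$m\cdot 6L\cdot\frac{u(e)}{B}\ \le\ 3Lu(e)$$

requests in total. Altogether, $e$ is used at most $15Lu(e)$ times. $\square$

**Theorem 2.3.** *For unit demands and positive integer capacities,* **Price** *is $(1,15\lceil\log_2(2m)\rceil)$-competitive against the splittable optimum. In particular, it is $(1,O(\log n))$-competitive when $m$ is polynomial in $n$.*

*Proof.* A feasible routing remains feasible when restricted to one class, so $\mathrm{OPT}\le\sum_j\mathrm{OPT}_j$. Apply Lemmas 2.1 and 2.2. $\square$

**Remark 2.4.** The shortest-path oracle suffices to find the class of a request. Give weight $1$ to the edges of level less than $j$, and weight $1/B$ to the others. The class is at least $j$ exactly when the returned path has length less than $1$. Every class is the level of some edge, so binary search takes $O(\log m)$ oracle calls, and at most $m$ price vectors are needed.

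## 3 Extensions of the Algorithm

The proof of the main theorem is complete. We now show that it also yields three variants mentioned in [5]: approximate oracles, profits, and a lower bound on the load at a rejection.

### 3.1 Approximate Oracles and Profits

Suppose that the oracle returns an allowed set of weight at most $\beta$ times the minimum, for a known integer $\beta\ge1$. Suppose also that $r_i$ earns a profit $p_i\in[1/\rho,1]$ per unit of bandwidth, for a known $\rho\ge1$.

Take $L=\lceil\log_2(2m\beta\rho)\rceil$ and $B=2^L$. Let $P_i$ be the set returned by the oracle and $\alpha_i$ its length. Accept $r_i$ when $\alpha_i<p_i$, and use the multiplier $1+\frac1{2\beta u(e)}$. The test in Remark 2.4 still finds the class exactly, because $\beta m/B<1$.

**Theorem 3.1.** *For unit demands, positive integer capacities, and $\beta,\rho$ as above, the modified algorithm earns at least the optimal splittable profit. Its load is at most $15\beta\lceil\log_2(2m\beta\rho)\rceil$.*

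*Proof.* Use the notation of Lemma 2.1, and again assume that class $j$ has a rejected request. All allowed paths of that request have length at least $1/(\beta\rho)$. By (W), $W\ge B^j/(\beta\rho)\ge2W_0$, and so

$$\sum_{r_i\in A}\alpha_i=2\beta(W-W_0)\ \ge\ \beta W.$$

Set $Z(r_i)=\max\{0,p_i-\alpha_i\}$. The final prices satisfy $\beta x_j(P)+Z(r_i)\ge p_i$ for every request $r_i$ of the class and every $P\in\mathbb P(r_i)$. By weak duality, the optimal profit of the class is at most

$$\beta W+\sum_{r_i\in A}(p_i-\alpha_i)\ \le\ \sum_{r_i\in A}p_i.$$

Summing over the classes proves the first claim.

For the load, $2\beta Lu(e)$ uses now multiply a price by at least $B$, and an edge of price at least $1$ is still never used. So (1) holds with $\beta L$ in place of $L$, and the rest of the proof of Lemma 2.2 applies. $\square$

### 3.2 The Load at a Rejection

The fixed-routes applications in [5, Section 3] ask that a request be rejected only when some edge has load at least $\log n$. A larger base achieves this.

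**Lemma 3.2.** *In the setting of Theorem 2.3, run* **Price** *with $L=\lceil\log_2(2mn)\rceil$ and $B=2^L$. It is $(1,15L)$-competitive. Whenever it rejects a request, some edge on an allowed path of that request has load at least $\log_2 n$.*

*Proof.* Lemmas 2.1 and 2.2 hold for every integer $L$ with $2^L\ge2m$, which gives the first claim. For a rejected request, the path given by (W) had initial length at most $m/B\le1/(2n)$, and now has length at least $1$. So the price of one of its edges $e$ has grown by a factor of at least $2n$. Since $k$ uses multiply the price by at most $\exp(k/(2u(e)))$, the load of $e$ is at least $2\ln(2n)\ge\log_2n$. $\square$
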